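# A Short Proof of Uniqueness for Tensor Decompositions with Banded Matrix Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Canonical Polyadic Decomposition (CPD) in which the Khatri-Rao product of some of the matrix factors is doubly banded: after given row and column permutations, the first and the last nonzero positions of its columns both increase strictly. Sørensen and Comon showed that, if the product of the other factors has full column rank, then the tensor determines the banded product, among products of this kind, up to column scaling. We give a simpler proof, which inspects a row with a single nonzero entry and yields a formula for each column. The same observation gives short proofs of their results on linearly structured factors, where a tacit nonvanishing assumption must be made explicit, and on Toeplitz or Hankel factors that are banded on one side and have one spare row.

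*Keywords:* Tensors, canonical polyadic decomposition, uniqueness, banded matrices, Toeplitz matrices, Hankel matrices.

## 1. Introduction

Convolution with a finite filter is multiplication by a banded Toeplitz matrix. For this reason, tensors with banded matrix factors arise in blind identification [1] and blind equalization [3], where one needs to know whether the data determine the factors.

Non-iterative methods for such decompositions were proposed in [2], and sufficient uniqueness conditions were then obtained by Sørensen and Comon [9]. Their main result, [9, Proposition 3.1], identifies a doubly banded Khatri-Rao product from a column space. Their Propositions 5.2, 5.3 and 5.4 treat linearly structured, Toeplitz and Hankel factors. The identification of a convolution matrix from a subspace goes back at least to [8], and later work on convolutive and block-Hankel decompositions includes [10], [12].

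The closest other work is in coding theory, where the transpose of a doubly banded matrix is a particular *minimal span form* [6], [7]. The main result of [9] can be deduced from Forney's predictable span property [5, Theorem 3]. It also follows from Duursma's uniqueness theorem for reduced minimal span forms [4, Proposition 3.3].

These arguments compare one basis with another. We instead describe two operations on a *subspace* which delete the first and the last column of any doubly banded basis. Repeating them isolates each column, so there is nothing left to compare. The ingredients are classical. Each operation is a step of Gaussian elimination, the resulting chains of subspaces are the past and future subcodes of [5], and it is standard that two opposite flags determine a decomposition into lines [11, Section 7]. Our contribution is the short derivation of all four propositions of [9] from this one step. No cited result is used in the proofs.

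Section 2 fixes the notation. Section 3 proves the main result, and section 4 draws a consequence for computation. Section 5 deals with structured factors, and section 6 concludes.

## 2. Notation

The $r$th column of a matrix $\mathbf A$ is $\mathbf a_r$, and its column and row spaces are $\mathrm{Col}(\mathbf A)$ and $\mathrm{Row}(\mathbf A)$. We write $\otimes$ for the Kronecker product and $\mathbf A\odot\mathbf B=[\mathbf a_1\otimes\mathbf b_1,\ \mathbf a_2\otimes\mathbf b_2,\ \dots]$ for the Khatri-Rao product. The unit vectors are $\mathbf e_i$, and $\mathbf J_R$ is the $R\times R$ anti-identity matrix. The span of the empty set is $\{\mathbf 0\}$.

As in [9], $b_U(\mathbf x)$ and $b_L(\mathbf x)$ denote the positions of the first and the last nonzero entry of $\mathbf x\neq\mathbf 0$. A matrix $\mathbf A\in\mathbb C^{I\times R}$ with nonzero columns is

- *lower banded* if $b_U(\mathbf a_1)<\dots<b_U(\mathbf a_R)$;
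- *upper banded* if $b_L(\mathbf a_1)<\dots<b_L(\mathbf a_R)$.

Reversing the inequalities defines *anti-lower* and *anti-upper banded* matrices. We call $\mathbf A$ *doubly banded* if it is both lower and upper banded. All these properties survive the deletion of columns.

### 2.1. Matrix Representations of a CPD

Let $\mathcal T=\sum_{r=1}^R\mathbf a_r^{(1)}\circ\dots\circ\mathbf a_r^{(N)}$ be a sum of outer products, with matrix factors $\mathbf A^{(n)}\in\mathbb C^{I_n\times R}$. For $P<N$, using the first $P$ indices as the row index gives

$$\mathbf T^{[P]}=\mathbf K\mathbf H^T,\qquad \mathbf K=\mathbf A^{(1)}\odot\dots\odot\mathbf A^{(P)},\qquad \mathbf H=\mathbf A^{(P+1)}\odot\dots\odot\mathbf A^{(N)}.$$

If $\mathbf H$ has full column rank, then $\mathrm{Col}(\mathbf T^{[P]})=\mathrm{Col}(\mathbf K)$. For competing factors of the same sizes we put $\widehat{\mathbf K}=\widehat{\mathbf A}^{(1)}\odot\dots\odot\widehat{\mathbf A}^{(P)}$.

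Similarly, using the $P$th index alone as the column index gives $\mathbf T_{[P]}=\mathbf G\mathbf A^{(P)T}$, where $\mathbf G$ is the Khatri-Rao product of all the other factors. If $\mathbf G$ has full column rank, then $\mathrm{Row}(\mathbf T_{[P]})=\mathrm{Row}(\mathbf A^{(P)T})$.

## 3. Uniqueness for Banded Matrix Factors

Let $W\subseteq\mathbb C^I$ be a nonzero subspace, and let $i$ and $j$ be the first and the last coordinate that do not vanish identically on $W$. Define the *top cut* and the *bottom cut* of $W$ by

$$\tau W=\{\mathbf x\in W: x_i=0\},\qquad \beta W=\{\mathbf x\in W: x_j=0\}.$$

Both depend on $W$ alone, and both lower the dimension by one.

**Lemma 3.1.** *If $\mathbf A\in\mathbb C^{I\times R}$ is lower banded, then $\tau\,\mathrm{Col}(\mathbf A)=\mathrm{span}(\mathbf a_2,\dots,\mathbf a_R)$. If it is upper banded, then $\beta\,\mathrm{Col}(\mathbf A)=\mathrm{span}(\mathbf a_1,\dots,\mathbf a_{R-1})$.*

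*Proof.* In the first case, the first nonzero row of $\mathbf A$ has the form $(*,0,\dots,0)$, so $\mathbf A\mathbf c$ vanishes in that row exactly when $c_1=0$. In the second case, the last nonzero row has the form $(0,\dots,0,*)$, and the condition is $c_R=0$. ∎

In particular, a lower banded matrix has rank $R$, since $R$ top cuts reduce its column space to $\{\mathbf 0\}$. We can now prove the main result, [9, Proposition 3.1].

**Proposition 3.2.** *Let $\mathbf T^{[P]}=\mathbf K\mathbf H^T$, where $\mathbf H$ has full column rank. Assume that $\Pi_1\mathbf K\Pi_2$ and $\Pi_1\widehat{\mathbf K}\Pi_2$ are doubly banded for some permutation matrices $\Pi_1,\Pi_2$. Then $\mathrm{Col}(\widehat{\mathbf K})\subseteq\mathrm{Col}(\mathbf K)=\mathrm{Col}(\mathbf T^{[P]})$ if and only if $\widehat{\mathbf K}=\mathbf K\mathbf D$ for a nonsingular diagonal matrix $\mathbf D$.*

*Proof.* The "if" part is clear. Permuting $\mathbf K$ and $\widehat{\mathbf K}$ alike affects neither the inclusion nor the proportionality of their columns, so suppose that both are doubly banded. By lemma 3.1, $\tau$ deletes the first column and $\beta$ the last. Hence

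$$\mathrm{span}(\mathbf k_r)=\beta^{R-r}\,\tau^{r-1}\,\mathrm{Col}(\mathbf K),\qquad 1\le r\le R,\tag{1}$$

and likewise for $\widehat{\mathbf K}$. Both column spaces have dimension $R$, so the inclusion is an equality, and (1) gives $\mathrm{span}(\hat{\mathbf k}_r)=\mathrm{span}(\mathbf k_r)$. ∎

In [9], $\widehat{\mathbf K}$ is required to have the same structure as $\mathbf K$. Proposition 3.2 holds whether or not this is taken to include equal band limits. The assumptions of [9] on the ranks of $\mathcal T$ and $\mathbf K$ are not needed.

Let us compare with the earlier proofs. The proof in [9] introduces a transition matrix between the two bases and asserts that it is both lower and upper triangular. It is brief in print because this assertion is left to the reader. To justify it, one locates the two ends of an arbitrary linear combination of the columns, which is the predictable span property of [5]. Unless the band limits are prescribed, one must also match those of the two bases. The proof in [4] first matches the band limits by a minimality argument and then compares triangular minors. The proof above needs no transition matrix, no formula for the ends of a combination and no matching of band limits. Its only computation is the one in lemma 3.1.

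## 4. Computation of Banded Matrix Factors

In exact arithmetic, formula (1) computes the columns of a doubly banded $\mathbf K$ without knowledge of the band limits. The remaining factors then follow from $\mathbf H^T=\mathbf K^\dagger\mathbf T^{[P]}$, where $\mathbf K^\dagger$ is a left inverse, as in [2], [9].

Suppose now that the limits $u_s=b_U(\mathbf k_s)$ and $l_s=b_L(\mathbf k_s)$ are known. The cuts in (1) are made in rows $u_1,\dots,u_{r-1}$ and $l_R,\dots,l_{r+1}$, which all lie outside $[u_r,l_r]$. Therefore

$$\mathbf x\in\mathrm{Col}(\mathbf K)\ \text{ and }\ x_i=0\text{ for all }i\notin[u_r,l_r]\quad\Longrightarrow\quad\mathbf x\in\mathrm{span}(\mathbf k_r).\tag{2}$$

This also covers a competitor in proposition 3.2 that is only known to vanish outside the bands of $\mathbf K$. It equals $\mathbf K\mathbf D$ with $\mathbf D$ diagonal, and $\mathbf D$ is nonsingular if the competitor has no zero column.

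The method CPBAND2 of [9] ignores a Kronecker constraint on the unknowns of a linear system [9, eq. (16)]. Whether this relaxation preserves uniqueness is left there to numerical evidence. Under the following assumptions it does.

**Corollary 4.1.** *Let $\mathbf K$ be doubly banded, and let the columns of $\mathbf U$ be a basis of $\mathrm{Col}(\mathbf K)$. Let the columns of $\mathbf E^{(r)}$ be the vectors $\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_P}$ with $b_U(\mathbf a_r^{(n)})\le i_n\le b_L(\mathbf a_r^{(n)})$ for all $n\le P$. Then $[\mathbf U,-\mathbf E^{(r)}]$ has a one-dimensional kernel.*

*Proof.* The first of these unit vectors has its 1 in row $u_r$, and the last in row $l_r$. Their span contains $\mathbf k_r$, so (2) gives $\mathrm{Col}(\mathbf U)\cap\mathrm{Col}(\mathbf E^{(r)})=\mathrm{span}(\mathbf k_r)$. Both matrices have independent columns, so the kernel has the dimension of this intersection. ∎

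If $\mathbf K$ is doubly banded only after permutations, the same proof applies provided that the factors have no zeros inside their bands. In that case $\mathbf E^{(r)}$ selects exactly the support of $\mathbf k_r$.

## 5. Uniqueness for Banded and Structured Matrix Factors

Additional structure reduces the column scalings to one scalar per factor. Subsection 5.1 proves [9, Proposition 5.2], with its tacit assumption stated. Subsection 5.2 proves [9, Propositions 5.3 and 5.4].

### 5.1. Linearly Structured Factors

**Proposition 5.1.** *In addition to the assumptions of proposition 3.2, suppose that for every $n\le P$*

$$\mathbf A^{(n)}=\sum_l a_l^{(n)}\mathbf E_l^{(n)},\qquad \widehat{\mathbf A}^{(n)}=\sum_l\hat a_l^{(n)}\mathbf E_l^{(n)},$$

*where the $\mathbf E_l^{(n)}$ are mutually orthogonal matrices with entries in $\{0,1\}$. Suppose also that for every $n\le P$ some $\mathbf E_l^{(n)}$ with $a_l^{(n)}\ne0$ has a 1 in each column. Then $\mathrm{Col}(\widehat{\mathbf K})\subseteq\mathrm{Col}(\mathbf T^{[P]})$ if and only if $\widehat{\mathbf A}^{(n)}=\alpha_n\mathbf A^{(n)}$ for some scalars $\alpha_1,\dots,\alpha_P$.*

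*Proof.* The "if" part is clear. Conversely, by proposition 3.2, $\hat{\mathbf a}_r^{(1)}\otimes\dots\otimes\hat{\mathbf a}_r^{(P)}$ is a nonzero multiple of $\mathbf a_r^{(1)}\otimes\dots\otimes\mathbf a_r^{(P)}$. Fix $n$. Freezing all the other indices at a nonzero entry gives $\hat{\mathbf a}_r^{(n)}=d_r\mathbf a_r^{(n)}$ for some $d_r$.

Orthogonal $\{0,1\}$-matrices have disjoint supports. So at a 1 of the distinguished matrix $\mathbf E_l^{(n)}$ in column $r$, this equation reads $\hat a_l^{(n)}=d_r\,a_l^{(n)}$. Thus $d_r$ does not depend on $r$. ∎

The condition $a_l^{(n)}\ne0$ is not written in [9], but the proof there relies on it, and it cannot simply be omitted. Take $N=3$, $P=1$ and all factors equal to $\mathbf I_2$, with basis $\mathbf e_1\mathbf e_1^T$, $\mathbf e_2\mathbf e_2^T$, $\mathbf J_2$. Then $\widehat{\mathbf A}^{(1)}=\mathrm{diag}(1,2)$ meets all the other assumptions, has the same column space, and is not a multiple of $\mathbf I_2$.

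In fact, the proof gives the exact condition. For each $n$, join two column indices when some $\mathbf E_l^{(n)}$ with $a_l^{(n)}\neq0$ has a 1 in both columns. Joined columns have the same $d_r$, so the conclusion holds if all $P$ graphs are connected. If one of them is disconnected, doubling the columns of that factor in one component preserves the structure and $\mathrm{Col}(\mathbf K)$, so the conclusion fails.

### 5.2. Toeplitz or Hankel Factors Banded on One Side

When only one side is banded, the cuts still isolate one extreme column, and the shift structure supplies the others. This replaces the diagonal-by-diagonal elimination in [9].

**Proposition 5.2.** *Let $\mathbf T_{[P]}=\mathbf G\mathbf A^T$, where $\mathbf A=\mathbf A^{(P)}\in\mathbb C^{I\times R}$ and $\mathbf G$ has full column rank. Let $\widehat{\mathbf A}\in\mathbb C^{I\times R}$, and assume one of the following:*

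1. *$\mathbf A$ and $\widehat{\mathbf A}$ are lower banded Toeplitz, and $b_U(\mathbf a_1)+R\le I$;*
2. *$\mathbf A$ and $\widehat{\mathbf A}$ are upper banded Toeplitz, and $b_L(\mathbf a_R)-R\ge1$;*
3. *$\mathbf A$ and $\widehat{\mathbf A}$ are anti-lower banded Hankel, and $b_U(\mathbf a_R)+R\le I$;*
4. *$\mathbf A$ and $\widehat{\mathbf A}$ are anti-upper banded Hankel, and $b_L(\mathbf a_1)-R\ge1$.*

*Then $\mathrm{Row}(\widehat{\mathbf A}^T)\subseteq\mathrm{Row}(\mathbf A^T)=\mathrm{Row}(\mathbf T_{[P]})$ if and only if $\widehat{\mathbf A}=\alpha\mathbf A$ for some $\alpha\in\mathbb C$.*

*Proof.* The "if" part is clear. Cases 2, 3 and 4 become case 1 on passing to $\mathbf J_I\mathbf A\mathbf J_R$, $\mathbf A\mathbf J_R$ and $\mathbf J_I\mathbf A$, respectively, and likewise for $\widehat{\mathbf A}$.

In case 1, put $W=\mathrm{Col}(\mathbf A)$, $u=b_U(\mathbf a_1)$ and $\mathbf S\mathbf x=(0,x_1,\dots,x_{I-1})^T$. Both matrices are Toeplitz and vanish above the main diagonal, so $\mathbf a_{r+1}=\mathbf S\mathbf a_r$ and $\hat{\mathbf a}_{r+1}=\mathbf S\hat{\mathbf a}_r$. The successive top cuts of $W$ are thus made in rows $u,u+1,\dots$, and lemma 3.1 gives

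$$\{\mathbf x\in W: x_i=0\text{ for all }i<u+k\}=\mathrm{span}(\mathbf a_{k+1},\dots,\mathbf a_R),\qquad 0\le k\le R.\tag{3}$$

Assume that the columns of $\widehat{\mathbf A}$ lie in $W$. Then $\hat{\mathbf a}_1$ vanishes above row $u$, so $\hat{\mathbf a}_R$ vanishes above row $u+R-1$. By (3) with $k=R-1$, we have $\hat{\mathbf a}_R=\alpha\mathbf a_R$.

If $\mathbf x\in W$ and $\mathbf S\mathbf x=\mathbf 0$, then $\mathbf x$ vanishes above row $I\ge u+R$, so $\mathbf x=\mathbf 0$ by (3) with $k=R$. Since $\mathbf S(\hat{\mathbf a}_r-\alpha\mathbf a_r)=\hat{\mathbf a}_{r+1}-\alpha\mathbf a_{r+1}$, we obtain $\hat{\mathbf a}_r=\alpha\mathbf a_r$ for $r=R-1,\dots,1$ in turn. ∎

In case 1, the proof allows $\widehat{\mathbf A}$ to be any Toeplitz matrix that vanishes above the main diagonal.

For $R\ge2$, the spare row demanded by the inequality is necessary. If $u+R=I+1$, then $\mathbf a_R$ is a nonzero multiple of $\mathbf e_I$. The matrix $\mathbf A+\mathbf e_I\mathbf e_1^T$ is then lower banded Toeplitz, has its columns in $W$, and is not a multiple of $\mathbf A$.

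## 6. Conclusion

The first nonzero row of a lower banded matrix involves only its first column, and the last nonzero row of an upper banded matrix involves only its last column. This gives formula (1) and, with it, the main uniqueness result of [9] under its original assumptions. The result for linearly structured factors follows by reading one entry per column, provided that the relevant coefficient is nonzero. The Toeplitz and Hankel results follow because one spare row makes the shift injective on the column space. All statements concern exact data, and the behaviour of (1) under noise has not been studied here.
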